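# Colour refinement and the global convergence of the ABSURDIST algorithm

Claude

*Autonomous unpublished manuscript*

The ABSURDIST algorithm [7, 5] translates between two concept systems by comparing the relations inside each of them. The report [1] showed that it climbs a quadratic energy, and that every permutation matrix, right or wrong, can be a local attractor. That analysis leaves three questions open:

- On which systems does the iteration reach the correct translation from an uninformative start?
- How large is the catchment area of the global maximum of the energy, or of values close to it?
- What can be achieved by varying the ratio $\chi/\beta$ of inhibition to excitation, and how much external similarity is needed?

We answer these questions in two settings, assuming that the edge similarity is a positive semidefinite kernel, as it is in [7]. In both settings the answer is governed by *colour refinement*, the procedure that repeatedly distinguishes concepts by their relations to the classes already distinguished.

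In Section 1, we fix the notation and identify the positivity property on which the proofs rest.

In Section 2, we consider isomorphic systems and a constant starting matrix. If $\chi/\beta$ is raised geometrically for long enough and then held fixed, with suitable learning rates, ABSURDIST converges to the isomorphism whenever refinement distinguishes all concepts. When refinement does not do so, no schedule leads from that start to a permutation matrix.

In Section 3, we consider two large noisy samples of a common latent space. The noise need not be small, and the samples need not share any concept. Suppose that refinement resolves the latent space. Then, with suitable constant parameters and a uniform external input, all but a fraction $e^{-\Omega(n^2)}$ of the starting matrices lead to a translation of prescribed accuracy and nearly maximal energy. This translation is many-to-many. It is reached in a number of steps independent of the number $n$ of concepts, and its accuracy is never lost. For such a number of steps, the condition on the latent space is also necessary.

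In Section 4, we obtain the criterion of Section 2 for three other nonconvex methods on isomorphic graphs: graduated assignment, mirror ascent and the replicator method. Section 5 compares the results with earlier work.

Both systems have $n\ge2$ concepts throughout.

## 1 Update formula and energy

Let $a_{qr}$ and $b_{xy}$ be the bundles of relations in systems $A$ and $B$. We write $J$ for the matrix of all ones, $\odot$ for the entrywise product, $(\cdot,\cdot)$ for the dot product of matrices, and $Q=[0,1]^{n\times n}$. The net input at a correspondence matrix $C\in Q$ is

$$N(C)=\alpha E+\beta R(C)-\chi I(C),$$

where $E\in Q$ is the external similarity, and the excitation and inhibition are

$$R(C)(q,x)=\sum_{r\ne q}\sum_{y\ne x}S(a_{qr},b_{xy})\,C(r,y),\qquad I(C)=\tfrac12(CJ+JC)-C.$$

The factor $1/(n-1)$ used in [1] has been absorbed into $\beta$ and $\chi$. With $N_t=N(C_t)$ and learning rate $L$, the ABSURDIST update is

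$$C_{t+1}=C_t\odot(J-L|N_t|)+LN_t^+. \tag{1}$$

Absolute values and positive parts are entrywise. The iterates stay in $Q$ if $L|N_t|\le1$.

**Assumptions.**

- The weights $\alpha,\beta,\chi$ are positive. The case $E=0$ is allowed.
- As in [1], $0\le S\le1$ and $S(a_{qr},b_{xy})=S(a_{rq},b_{yx})$.
- There are unit vectors $\phi(a)$ in a separable real Hilbert space $H$ with $S(a,b)=\langle\phi(a),\phi(b)\rangle$.

The last assumption holds for $e^{-|a-b|}$, for $1-|a-b|$ with weights in $[0,1]$, and for averages of these over relation types and directions. For unweighted graphs we take $\phi(a)=(a,1-a)$. On the diagonal we use the convention $\phi(a_{qq})=\phi(b_{xx})=0$.

**Energy.** The net input is the gradient of

$$K(C)=\tfrac12\big(C,\ \beta R(C)-\chi I(C)\big)+\alpha(E,C).$$

The operator $\beta R-\chi I$ has norm at most $\beta n^2+\chi n$. By [1, Proposition 1], therefore, $K(C_t)$ is nondecreasing if the parameters are constant, the iterates stay in $Q$, and $L(\beta n^2+\chi n)<2$. The following fact was conjectured in [1, Section 4].

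**Proposition 1.** *If $\chi\ge3n\beta+2\alpha$, the maximum of $K$ on $Q$ is attained at a permutation matrix.*

*Proof.* Since $K$ is affine in each entry, some maximizer consists of zeros and ones, say $h$ ones. Say that two ones conflict if they share a row or a column. Suppose there are conflicts, and take a one involved in the largest number $k\ge1$ of them. By Cauchy–Schwarz the average number is at least $2h/n-2$, so $h\le3nk/2$. Deleting the chosen one raises $K$ by at least $\chi k/2-\beta(h-1)-\alpha>0$, a contradiction. So there are no conflicts, and completing the matrix to a permutation matrix does not lower $K$. $\square$

**Positivity.** Suppose $B$ is isomorphic to $A$. The algorithm does not depend on the numbering of concepts, so for the analysis we may number $B$ so that $B=A$. Choose an orthonormal basis $(\xi_k)$ of $H$, and put $\Phi_k(q,r)=\langle\xi_k,\phi(a_{qr})\rangle$. Then

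$$R(C)=\sum_k\Phi_kC\Phi_k^T. \tag{2}$$

Thus excitation preserves positive semidefinite matrices. By Schur's theorem, entrywise products do too. We will show that, for suitable parameters, the whole iteration stays in this cone while the net inputs are nonpositive. This excludes the wrong attractors, because the identity is the only positive semidefinite permutation matrix.

## 2 Isomorphic systems

In this section $B=A$, and $E$ is assumed positive semidefinite in this numbering. Examples are $E=0$ and a diagonal matrix marking some correct pairs.

A partition of the concepts is *equitable* if any two concepts $q,x$ in the same class have equal rows in $E$ and satisfy

$$\sum_{r\in U}\phi(a_{qr})=\sum_{r\in U}\phi(a_{xr})\quad\text{for every class }U.$$

Colour refinement computes the coarsest equitable partition. We call $(A,E)$ *resolvable* if the only equitable partition consists of singletons.

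**Theorem 1.** *Let $C_0=\gamma J$ with $0<\gamma\le1$.*

*(i) Suppose $(A,E)$ is resolvable. Fix $\alpha,\beta$, and fix*

$$0<\ell\le n^{-2},\qquad \theta\ge(1-\ell n)^{-1},\qquad \chi_0\ge(\alpha+\beta n^2)/\gamma.$$

*At step $t$ use $\chi_t=\chi_0\theta^{\min(t,T)}$ and $L_t=\ell/\chi_t$. For every sufficiently large $T$, the iterates converge to the permutation matrix of the isomorphism. This matrix is a global maximizer of the final energy.*

*(ii) If $(A,E)$ is not resolvable, no schedule of parameters makes the iterates converge to a permutation matrix.*

We first study the schedule that is never frozen. Put $F(C)=\alpha E+\beta R(C)$ and $\bar F=\alpha+\beta n^2$, so that the entries of $F(C)$ lie in $[0,\bar F]$. The choices in (i) give $L_t|N_t|\le1$ at every step.

**Proposition 2.** *Under the assumptions of Theorem 1(i), with $T=\infty$, the off-diagonal entries of $C_t$ tend to zero, and the diagonal entries stay above some $d>0$.*

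*Proof.* (1) *The net inputs are nonpositive.* Suppose all entries of $C_t$ are at least $\gamma\theta^{-t}$. Then so are those of $I(C_t)$, and $N_t\le\bar F-\chi_0\gamma\le0$. Hence

$$C_{t+1}=C_t\odot Y_t,\qquad Y_t=J-\ell I(C_t)+L_tF(C_t).$$

The entries of $Y_t$ lie in $[1-\ell n,1]$, so the supposition holds at step $t+1$ as well.

(2) *The iterates are positive semidefinite.* Suppose $C_t\succeq0$. For a vector $z$, put $s=\mathbf1^Tz$ and $w=z^TC_tz$. Cauchy–Schwarz gives $|\mathbf1^TC_tz|\le n\sqrt w$. Since $\ell n^2\le1$,

$$z^T\big(J-\ell I(C_t)\big)z=s^2-\ell s\,\mathbf1^TC_tz+\ell w\ \ge\ s^2-|s|\sqrt{\ell w}+\ell w\ \ge\ \tfrac12(s^2+\ell w).$$

Together with (2), this gives

$$Y_t\succeq\tfrac12(J+\ell C_t)+L_tF(C_t)\succeq0, \tag{3}$$

and hence $C_{t+1}\succeq0$.

(3) *The matrix $C_{n-1}$ is positive definite.* Let $V_t$ be the range of $C_t$, so that $V_0$ consists of the constant vectors. For positive semidefinite $X$ and $Y$, the range of $X\odot Y$ is spanned by the entrywise products of vectors from the two ranges. By inequality (3), $V_{t+1}$ therefore contains $V_t$, all products of two vectors of $V_t$, the range of $E$, and every $\Phi_kV_t$.

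If $V_{t+1}=V_t$, then $V_t$ is an algebra containing the constants. It thus consists of the vectors constant on the classes of some partition. That partition is equitable, because $V_t$ contains the range of $E$ and is invariant under each $\Phi_k$. By resolvability, $V_t=\mathbb R^n$. So the dimension rises at every step until it reaches $n$.

(4) *The off-diagonal entries are summable.* Fix $q\ne x$, and write

$$\lambda(X)=\frac{X(q,x)}{\sqrt{X(q,q)X(x,x)}},\qquad \lambda_t=\lambda(C_t).$$

Then $\lambda_{t+1}=\lambda_t\lambda(Y_t)\le\lambda_t$, and $\lambda_{n-1}<1$. Compare the principal $2\times2$ minors on $\{q,x\}$ of the matrices $Y_t\succeq\frac12(J+\ell C_t)$. Since the entries of $Y_t$ are at most 1,

$$1-\lambda(Y_t)^2\ \ge\ \tfrac\ell4\big(C_t(q,q)+C_t(x,x)-2C_t(q,x)\big)\ \ge\ \tfrac\ell2(1-\lambda_t)\sqrt{C_t(q,q)C_t(x,x)}.$$

It follows that for $t\ge n-1$,

$$\lambda_t-\lambda_{t+1}\ \ge\ \tfrac\ell4(1-\lambda_{n-1})\,C_t(q,x).$$

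Summation gives $\sum_tC_t(q,x)<\infty$.

Finally, $Y_t(q,q)\ge1-\ell\sum_{x\ne q}C_t(q,x)\ge\frac12$. The product $\prod_tY_t(q,q)$ is therefore positive. $\square$

*Proof of Theorem 1.* (i) Let $o_t$ be the largest off-diagonal entry of $C_t$. By Proposition 2, every sufficiently large $T$ satisfies $o_T\le d^2/(8n)$ and $\bar F/\chi_T\le d/4$.

For $t\ge T$, as long as the diagonal entries are at least $d/2$, every off-diagonal entry of $I(C_t)$ is at least $d/2$. Hence

$$o_{t+1}\le(1-\ell d/4)\,o_t.$$

A diagonal entry loses at most $\ell n\,o_t$ in one step, and so at most $4no_T/d\le d/2$ in total. By induction, the bound $d/2$ holds for all $t$, and $o_t\to0$. Eventually

$$N_t(q,q)\ge\beta d/2-\chi_Tn\,o_t\ge\beta d/4,$$

so $C_t(q,q)\to1$.

Among permutation matrices, the identity maximizes the excitation term of $K$. Since $E\succeq0$, it also maximizes the external term. For large $T$, Proposition 1 shows that it is a global maximizer.

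(ii) Take an equitable partition with a class of size at least two. If $C$ is constant on each product of two classes, so are $E$, $R(C)$ and $I(C)$. All iterates therefore have this property, which no permutation matrix has. $\square$

**Example 1.** Almost all graphs are resolvable with $E=0$ [3]. So is every configuration of $n\ge3$ points with distinct pairwise distances, for $S(a,b)=e^{-|a-b|}$, because the vectors $\phi(a)$ are then linearly independent. In the second case all $n!$ permutation matrices attract under the final parameters when $T$ is large [1, Proposition 5]. The iteration nevertheless reaches the correct one.

**Effect of external similarity.** Let $E$ be diagonal and mark a set of correct pairs. Theorem 1 determines exactly which sets suffice from a constant start. They are the sets for which refinement, with the marked concepts given individual colours, distinguishes all concepts. The size of $\alpha>0$ does not affect the answer.

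## 3 Noisy systems and the catchment area

### 3.1 Samples of a latent space

A *latent space* consists of a compact metric space $(\Omega,\operatorname{dist})$, a Borel probability measure $\mu$, and a continuous map $\psi:\Omega^2\to H$ with values in the closed convex hull of the vectors $\phi(a)$. One should think of $\psi(u,u')$ as the mean of $\phi(a)$ for a noisy relation between concepts located at $u$ and $u'$. Integrals are with respect to $\mu$ unless another measure is shown.

A system $A$ is a *$\delta$-sample*, with positions $u_1,\dots,u_n\in\Omega$, if:

- $n\ge1/\delta$, and the empirical measure of the positions is within $\delta$ of $\mu$ in the Wasserstein distance $W_1$;
- for every unit vector $\xi\in H$, the matrix with entries $\langle\xi,\phi(a_{qr})-\psi(u_q,u_r)\rangle$ has operator norm at most $\delta n$.

The positions of $B$ are denoted $v_1,\dots,v_n$. The algorithm does not see any positions.

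This definition permits noise of any fixed strength. Draw the positions independently from $\mu$. Given the positions, draw the bundles of different unordered pairs independently, with $\mathbb E\phi(a_{qr})=\psi(u_q,u_r)$ for $q\neq r$. Put $\Delta_{qr}=\phi(a_{qr})-\psi(u_q,u_r)$. For every unit $\xi$, the fourth power of the operator norm above is at most

$$\sum_{q,q'}\Big\|\sum_r\Delta_{qr}\otimes\Delta_{q'r}\Big\|^2.$$

For $q\ne q'$, the summands with $r\notin\{q,q'\}$ are conditionally independent and centred, so this expression has mean $O(n^3)$. For each fixed $\delta$, the system is thus a $\delta$-sample with probability tending to one. Afterwards, changing any $\delta^2n^2$ of the entries $a_{qr}$ alters the operator norm by at most $2\delta n$.

The analogue of refinement uses the operators

$$\Psi_\xi g(u)=\int\langle\xi,\psi(u,u')\rangle\,g(u')\,d\mu(u'),\qquad\xi\in H.$$

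Let $\mathcal F$ be the smallest closed algebra of continuous functions on $\Omega$ that contains the constants and is invariant under all $\Psi_\xi$. This is a version of colour refinement for graphons [8]. We call the latent space *resolvable* if $\mathcal F$ is dense in $L^1(\mu)$. By the Stone–Weierstrass theorem, it suffices that $\mathcal F$ separate points.

**Example 2.** A random graph with continuous edge probabilities $W(u,u')$ has $\psi=(W,1-W)$. Its latent space is resolvable if, for instance, the degree function $\int W(u,u')\,d\mu(u')$ is injective.

**Example 3.** Let $\Omega\subset\mathbb R^k$, and let $\mu$ have mean zero and covariance $\Sigma$. Let the relations be distances plus independent errors with any common distribution, and let $S(a,b)=e^{-|a-b|}$. Put $w=\int|u|^2u\,d\mu(u)$. The space is resolvable under the generic condition that $w,\Sigma w,\dots,\Sigma^{k-1}w$ are linearly independent.

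Indeed, $\langle\phi(b),\psi(u,u')\rangle=h(|u-u'|-b)$ for a continuous integrable $h$ whose Fourier transform is nonzero near the origin. A compactly supported measure annihilating all translates of $h$ has an entire Fourier transform vanishing near the origin, so it is zero. Combinations of translates therefore approximate $x^2$ uniformly on bounded intervals, and $\mathcal F$ is invariant under $g\mapsto\int|u-u'|^2g(u')\,d\mu(u')$. Applying this map repeatedly, starting with $g=1$, shows that $\mathcal F$ contains $|u|^2$, then $u\cdot w$, then $u\cdot\Sigma w$, and so on.

**Statement of the result.** For a nonzero $C\in Q$, let $\bar C$ be $C$ divided by the sum of its entries. We call $C$ *$\varepsilon$-accurate* if

$$\sum_{q,x}\bar C(q,x)\operatorname{dist}(u_q,v_x)\le\varepsilon$$

and the vectors of row sums and column sums of $\bar C$ are each within $\varepsilon$ of the uniform distribution in $\ell^1$. The second requirement ensures that nearly all concepts are translated.

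We use the parameters

$$\beta=n^{-2},\qquad\chi=\kappa/n,\qquad E=J,\qquad\alpha=\kappa m,\qquad 0<L<(1+\kappa+\kappa m)^{-1}, \tag{4}$$

with $\kappa,m>0$. The external input is the same for all pairs and carries no information about the translation. Under (4), the iterates stay in $Q$ and the energy is nondecreasing. Let

$$Q_\delta=\{C\in Q:\ \|C-J/2\|_{\rm op}\le\delta n\}.$$

Hoeffding's inequality, applied to $y^T(C-J/2)z$ for $y,z$ in a $1/4$-net of the unit sphere with at most $9^n$ points, gives

$$\operatorname{vol}(Q_\delta)\ge1-81^ne^{-\delta^2n^2/2}. \tag{5}$$

**Theorem 2.** *(i) Suppose the latent space is resolvable, and let $0<\varepsilon\le1$. There are $\kappa,m,L_0>0$ such that, for each $0<L\le L_0$, there are $\delta>0$ and $t_0$ with the following property. For any two $\delta$-samples of the same size $n$, any $C_0\in Q_\delta$ and all $t\ge t_0$, the iterate $C_t$ with parameters (4) is $\varepsilon$-accurate and satisfies*

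$$K(C_t)\ge\max_QK-\varepsilon m^2n^2.$$

*The same holds for every limit point of the iterates.*

*(ii) Suppose the latent space is not resolvable. Then there is $\varepsilon>0$ such that, for any $\kappa,m,L$ as in (4) and any $t$, there is $\delta>0$ for which no pair of $\delta$-samples and no $C_0\in Q_\delta$ make $C_t$ $\varepsilon$-accurate.*

None of the constants depends on $n$. The factor $m^2n^2$ is the scale of the excitation term of $K(C_t)$.

The proof of (i) follows the iteration while inhibition dominates and positivity can be used. This phase lasts long enough to bring the energy close to its maximum. After it, the monotonicity of the energy keeps the translation accurate.

### 3.2 The limit of large systems

For a continuous symmetric kernel $c$ on $\Omega^2$, put $\rho(u)=\int c(u,v)\,d\mu(v)$ and

$$\mathcal Rc(u,v)=\iint\langle\psi(u,u'),\psi(v,v')\rangle\,c(u',v')\,d\mu(u')\,d\mu(v'),$$

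$$\mathcal N(c)(u,v)=\kappa m+\mathcal Rc(u,v)-\tfrac\kappa2\big(\rho(u)+\rho(v)\big).$$

As in (2), $\mathcal R$ preserves positive semidefinite kernels. Starting from $c_0=\frac12$ and $w_0=1$, define

$$c_{t+1}=c_t\big(1-L|\mathcal N(c_t)|\big)+L\,\mathcal N(c_t)^+,\qquad w_{t+1}=w_t\big(1-L|\mathcal N(c_t)|\big). \tag{6}$$

Then $0<c_t\le1$. We write $\hat c$ for the matrix with entries $c(u_q,v_x)$, and $\|X\|_1$ for the mean absolute entry of a matrix $X$. Let $\pi_C$ be the probability measure on $\Omega^2$ that puts mass $\bar C(q,x)$ at $(u_q,v_x)$.

**Proposition 3.** *Fix $\kappa,m,L,t$. Take any sequence of pairs of $\delta$-samples and starts $C_0=J/2+Z\in Q_\delta$, with $\delta\to0$. Then*

$$\|C_t-\hat c_t-Z\odot\hat w_t\|_1\to0.$$

*Moreover, $\pi_{C_t}$ converges weakly to the measure with density $c_t/\iint c_t$. If $\rho_t$ is the marginal of $c_t$, the row and column means of $C_t$ differ from $\rho_t(u_q)$ and $\rho_t(v_x)$ by $o(1)$ in mean square.*

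*Proof.* Let $C$ and $C'$ have entries in $[-1,1]$, and consider

$$n^{-4}\sum_{q,r,x,y}\langle\phi(a_{qr}),\phi(b_{xy})\rangle\,C'(q,x)\,C(r,y). \tag{7}$$

Replacing $\phi(a_{qr})$ by $\psi(u_q,u_r)$ changes (7) by at most $\delta$: apply the operator norm bound for each fixed $x,y$. Replacing $\phi(b_{xy})$ next costs at most another $\delta$. Taking the supremum over $C'$ and using the convergence of the empirical measures, we obtain

$$\|N(\hat c_t)-\widehat{\mathcal N(c_t)}\|_1\to0.$$

For every continuous $w$, we have $\|Z\odot\hat w\|_{\rm op}=o(n)$. This is immediate for $w=f(u)g(v)$, and follows in general by uniform approximation. A matrix $Y$ of operator norm $o(n)$ has row and column means tending to zero in mean square. It also satisfies $|R(Y)(q,x)|\le n\|Y\|_{\rm op}=o(n^2)$. Adding $Z\odot\hat w_t$ to a matrix therefore changes its net input by $o(1)$ in $\|\cdot\|_1$.

The map $N$ is $(1+\kappa)$-Lipschitz in $\|\cdot\|_1$. So the first assertion at step $t$ implies $\|N(C_t)-\widehat{\mathcal N(c_t)}\|_1\to0$. Comparing (1) with (6) gives the first assertion at step $t+1$. The other assertions follow from it and from the bound on $Z\odot\hat w$. $\square$

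### 3.3 Concentration near the diagonal

A *$\sigma$-balanced path* is a continuous curve $(p_\tau)_{0\le\tau\le\bar\tau}$ of continuous, positive semidefinite probability densities on $\Omega^2$ with two properties. First,

$$p_\tau(u,v)=e^{G_\tau(u,v)-f_\tau(u)-f_\tau(v)},\qquad G_\tau=\int_0^\tau\mathcal Rp_{\tau'}\,d\tau', \tag{8}$$

for some continuous functions $f_\tau$. Second, the marginals $\bar\rho_\tau$ of $p_\tau$ satisfy $|\bar\rho_\tau-1|\le\sigma$.

**Proposition 4.** *Suppose the latent space is resolvable. For every $\varepsilon>0$ there are $\tau_0,\sigma>0$ such that every $\sigma$-balanced path satisfies*

$$\iint p_\tau(u,v)\operatorname{dist}(u,v)\le\varepsilon\qquad(\tau_0\le\tau\le\bar\tau).$$

*Proof.* Put $d_\tau(u,v)=G_\tau(u,u)+G_\tau(v,v)-2G_\tau(u,v)$. With $z=\psi(u,\cdot)-\psi(v,\cdot)$, positive semidefiniteness gives

$$\partial_\tau d_\tau(u,v)=\iint\langle z(u'),z(v')\rangle\,p_\tau(u',v')\ \ge0. \tag{9}$$

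We will show that $d_\tau$ grows sublinearly where the mass of $p_\tau$ lies, but linearly on pairs that refinement distinguishes.

(1) *An upper bound.* We use the block approximation from entropic optimal transport [4]. Given $\eta>0$, divide $\Omega$ into $k=k(\eta)$ Borel cells so small that $\sup\|z\|^2\le\eta$ whenever $u,v$ lie in the same cell. For such pairs, $d_\tau\le\eta\tau$.

Let $\pi$ be the measure with density $p_\tau$, and let $\nu$ be its marginal. The measure

$$\pi'=\sum_U\frac{\nu|_U\otimes\nu|_U}{\nu(U)},$$

with the sum over cells of positive measure, has the same marginals. By (8), the logarithm $h$ of $d\pi/d(\nu\otimes\nu)$ has the form $-\frac12d_\tau(u,v)+j(u)+j(v)$. Nonnegativity of relative entropy gives

$$\int h\,d\pi\ge0,\qquad\int h\,d\pi'\le\operatorname{KL}(\pi'\,\|\,\nu\otimes\nu)\le\log k.$$

On subtraction the terms containing $j$ cancel, leaving

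$$\iint p_\tau d_\tau\le\eta\tau+2\log k. \tag{10}$$

(2) *One round of refinement.* Call a continuous function $g$ *matched* if for every $\varepsilon>0$ there are $\tau_0,\sigma>0$ such that

$$\iint p_\tau(u,v)\,|g(u)-g(v)|\le\varepsilon$$

for every $\sigma$-balanced path and all $\tau\in[\tau_0,\bar\tau]$. The matched functions form a closed algebra containing the constants.

Let $g$ be matched, with $|g|\le1$, and let $g'=\Psi_\xi g$ for a unit vector $\xi$. We claim that $g'$ is matched. Given $\varepsilon$, choose $\tau_0$ and $\sigma\le\varepsilon$ for $g$. Regarding $p_\tau$ as an integral operator, we have $\|p_\tau g-g\|_{L^1}\le2\varepsilon$ for $\tau\ge\tau_0$.

Fix $u,v$ and put $z_\xi=\langle\xi,z\rangle$, so that $|z_\xi|\le2$. Cauchy–Schwarz for the positive semidefinite form of $p_\tau$ gives

$$|g'(u)-g'(v)|=\Big|\int z_\xi\,g\Big|\le\Big|\int z_\xi\,p_\tau g\Big|+4\varepsilon\le\Big(\int z_\xi\,p_\tau z_\xi\Big)^{1/2}+4\varepsilon.$$

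Expanding (9) in an orthonormal basis containing $\xi$ shows that the last integral is at most $\partial_\tau d_\tau(u,v)$. For $\tau\ge2\tau_0$, square the inequality and average it over the time interval $[\tau/2,\tau]$. This yields

$$|g'(u)-g'(v)|^2\le4d_\tau(u,v)/\tau+32\varepsilon^2.$$

Integration against $p_\tau$, with (10), gives

$$\iint p_\tau\,|g'(u)-g'(v)|^2\le4\eta+\frac{8\log k}{\tau}+32\varepsilon^2.$$

Since $\eta$ and $\varepsilon$ are arbitrary, $g'$ is matched. Hence every function in $\mathcal F$ is matched.

(3) *Conclusion.* For $\sigma\le1$ the marginals are at most 2. The density of $\mathcal F$ in $L^1(\mu)$ then implies that every continuous function is matched. If $\{y_i\}$ is a finite $\eta$-net in $\Omega$, then

$$\operatorname{dist}(u,v)\le2\eta+\sum_i|\operatorname{dist}(u,y_i)-\operatorname{dist}(v,y_i)|,$$

and the proposition follows. $\square$

### 3.4 The phase of negative net inputs

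The recursion (6) for $c_t$ is Euler's method, with step $L$, for the equation

$$\frac{dc}{ds}=\mathcal N(c)^+-|\mathcal N(c)|\,c,\qquad c(0)=\tfrac12. \tag{11}$$

Its right side is Lipschitz on bounded sets of continuous kernels. Put $M=\iint c$ and $p=c/M$, and introduce the time $\tau=\int_0^sM$. We next show that strong inhibition produces a balanced path of any required duration.

**Proposition 5.** *Fix $T\ge1$ and put $D=12e^{3T}$. For all sufficiently large $\kappa$, with $m=e^{-\kappa T}$, there is a time $s_*$ such that the solution of (11) on $[0,s_*]$ gives a $(D/\kappa)$-balanced path $(p_\tau)$ with $\bar\tau\ge T/2$, and*

$$M(s_*)=\frac{m}{1-D/\kappa}.$$

*Proof.* We solve $dc/ds=c\,\mathcal N(c)$ from $c(0)=\frac12$ for as long as

$$\tau\le3T\qquad\text{and}\qquad\kappa(M-m)\ge DM. \tag{12}$$

For large $\kappa$, both inequalities are initially strict. We will see that $\mathcal N(c)<0$, so that this solution also solves (11).

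(1) *Positivity.* Integrating the equation for $\log c$ gives (8), with $0\le G_\tau\le\tau$. With $f_\tau$ regarded as given, $G$ solves

$$\partial_\tau G=\mathcal R\big(e^{G(u,v)}e^{-f_\tau(u)}e^{-f_\tau(v)}\big),\qquad G_0=0.$$

The right side is Lipschitz on bounded sets and, by Schur's theorem, maps the closed cone of positive semidefinite kernels into itself. The Euler polygons stay in this cone and converge to $G$. Hence $G_\tau$ and $p_\tau$ are positive semidefinite.

(2) *Balance.* The Markov kernel $\Pi(u,v)=p(u,v)/\bar\rho(u)$ satisfies

$$\Pi(u,v)\ge e^{-3T}\frac{e^{-f(v)}}{\int e^{-f}}.$$

Writing $\operatorname{osc}$ for maximum minus minimum, we obtain $\operatorname{osc}(\Pi\bar\rho)\le(1-e^{-3T})\operatorname{osc}\bar\rho$. Also

$$\partial_\tau\log\rho(u)=\frac{\kappa m}M+\int\Pi(u,v)\,\mathcal Rp(u,v)\,d\mu(v)-\frac\kappa2\big(\bar\rho(u)+\Pi\bar\rho(u)\big),$$

where the integral lies in $[0,1]$. If $\bar\rho$ is currently largest at $u$ and smallest at $u'$, it follows that

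$$\partial_\tau\log\frac{\bar\rho(u)}{\bar\rho(u')}\le1-\frac\kappa2e^{-3T}\operatorname{osc}\bar\rho. \tag{13}$$

The quantity $\log(\max\bar\rho/\min\bar\rho)$ starts at zero. Suppose that it reaches $\Lambda=5e^{3T}/\kappa\le1$, and consider the first such time. Since $\max\bar\rho\ge1$, we then have $\operatorname{osc}\bar\rho\ge1-e^{-\Lambda}\ge\Lambda/2$. The right side of (13) is at most $-1/4$, whereas the left side must be nonnegative. Thus $\Lambda$ is never reached, and

$$|\bar\rho-1|\le e^\Lambda-1\le10e^{3T}/\kappa.$$

(3) *Sign of the net input.* By this bound and (12),

$$\frac{\mathcal N(c)}M\le\frac{\kappa m}M+1-\kappa+10e^{3T}\le-D+1+10e^{3T}<0.$$

So $0<c\le\frac12$, and the solution cannot blow up. Since $M>m$, one of the inequalities (12) becomes an equality at a first finite time $s_*$.

(4) *Duration.* We have

$$\partial_\tau M=-\kappa(M-m)+M\Big(\iint p\,\mathcal Rp-\kappa\int(\bar\rho-1)^2\Big).$$

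For $\kappa\ge D^2$, the last bracket has absolute value at most 1. Moreover, $M\le\kappa(M-m)/12$ by (12). Therefore

$$\tfrac{11}{12}\kappa\tau\le\log\frac{1/2-m}{M-m}\le\tfrac{13}{12}\kappa\tau.$$

Since $M-m\ge m/\kappa$, the logarithm is at most $\kappa T+\log\kappa$, and so $\tau<3T$. It is thus the second inequality in (12) that becomes an equality, which gives the value of $M(s_*)$. For large $\kappa$ we have $M(s_*)-m\le m/4$ and $\frac12-m\ge\frac14$. The logarithm is then at least $\kappa T$, and $\bar\tau\ge T/2$. $\square$

### 3.5 Accuracy at all later steps

For a probability measure $\pi$ on $\Omega^2$, or a probability density, put

$$\Gamma(\pi)=\iint\langle\psi(u,u'),\psi(v,v')\rangle\,d\pi(u,v)\,d\pi(u',v')\in[0,1].$$

This functional is weakly continuous. Its value at the diagonal coupling of $\mu$ with itself is $\Gamma_*=\iint\|\psi\|^2$. The next argument is of the kind familiar for Gromov–Wasserstein distances [13].

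**Proposition 6.** *Suppose the latent space is resolvable. For every $\varepsilon>0$ there is $\zeta\in(0,\varepsilon)$ with the following property. If both marginals of $\pi$ are within $\zeta$ of $\mu$ in $W_1$, then $\Gamma(\pi)\le\Gamma_*+\varepsilon$. If in addition $\Gamma(\pi)\ge\Gamma_*-\zeta$, then $\int\operatorname{dist}\,d\pi\le\varepsilon$.*

*Proof.* If both marginals equal $\mu$, then

$$\Gamma(\pi)=\Gamma_*-\tfrac12\iint\|\psi(u,u')-\psi(v,v')\|^2\,d\pi\,d\pi\le\Gamma_*.$$

In the case of equality, $\psi(u,u')=\psi(v,v')$ for all $(u,v)$ and $(u',v')$ in the support of $\pi$. The continuous functions with $g(u)=g(v)$ on this support then form a closed algebra that contains the constants and is invariant under each $\Psi_\xi$. This algebra contains $\mathcal F$. By density, $\int|g(u)-g(v)|\,d\pi=0$ for every continuous $g$, so $\pi$ is the diagonal coupling. Both assertions now follow by weak compactness. $\square$

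*Proof of Theorem 2.* (i) For $C\in Q$, let $M$ be its mean entry, and let $\rho_1,\rho_2$ be its vectors of row and column means. Using mean-square norms, define

$$\omega^2=\tfrac12\big(\|\rho_1/m-1\|^2+\|\rho_2/m-1\|^2\big),\qquad\mathcal K(C)=(M/m)^2\,\Gamma(\pi_C)-\kappa\omega^2,$$

with the first term of $\mathcal K$ equal to zero if $C=0$. Define $\mathcal K(c)$ for a kernel in the same way. Expanding $K$ and applying the estimate for (7) with $C'=C$ gives

$$\Big|\frac{2K(C)}{m^2n^2}-\kappa-\mathcal K(C)\Big|\le\frac{(2+\kappa)\delta}{m^2}\qquad\text{for all }C\in Q. \tag{14}$$

Let $\kappa\ge14$, and put $\omega_\kappa=\sqrt{3/(\kappa-2)}\le\frac12$. Suppose $\mathcal K(C)\ge-1$. Since $|M/m-1|\le\omega$, we have $\kappa\omega^2\le1+(1+\omega)^2\le3+2\omega^2$, that is, $\omega\le\omega_\kappa$. Consequently

$$M\ge m/2,\qquad\mathcal K(C)\le\Gamma(\pi_C)+3\omega_\kappa,\qquad\|\rho_i/M-1\|\le3\omega_\kappa. \tag{15}$$

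Take $\zeta$ from Proposition 6. We choose the constants in the order $T,\kappa,L,\delta$.

At the time $s_*$ of Proposition 5 we have $M\ge m$ and, for large $\kappa$, $|\rho/m-1|\le3D/\kappa$. Hence

$$\mathcal K(c(s_*))\ge\Gamma(p_{\bar\tau})-9D^2/\kappa.$$

By Proposition 4, taking first $T$ and then $\kappa$ large brings $p_{\bar\tau}$ arbitrarily close to the diagonal coupling in the weak topology. We can therefore fix $T$, $\kappa$ and $m=e^{-\kappa T}$ so that

$$\mathcal K(c(s_*))>\Gamma_*-\zeta/4,\qquad3\omega_\kappa\max(1,\operatorname{diam}\Omega)\le\zeta/4.$$

Since Euler's method converges, $\mathcal K(c_{t_0})>\Gamma_*-\zeta/4$ for all sufficiently small $L$, where $t_0=\lfloor s_*/L\rfloor$. Fix such an $L$. By Proposition 3, for all sufficiently small $\delta$ the same inequality holds for $\mathcal K(C_{t_0})$, uniformly over the samples and over $C_0\in Q_\delta$. Require also that $\delta$ and the right side of (14) be at most $\zeta/8$.

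Now let $C\in Q$ be any matrix with $K(C)\ge K(C_{t_0})$. By (14), $\mathcal K(C)\ge\Gamma_*-\zeta/2\ge-1$. By (15), the row and column sums of $\bar C$ are within $\zeta/4$ of uniform, the marginals of $\pi_C$ are within $\zeta$ of $\mu$, and $\Gamma(\pi_C)\ge\Gamma_*-\zeta$. Proposition 6 shows that $C$ is $\varepsilon$-accurate. It also gives $\mathcal K(C)\le\Gamma_*+\varepsilon+\zeta/4$, so that by (14)

$$K(C)-K(C_{t_0})\le\tfrac12(\varepsilon+\zeta)m^2n^2\le\varepsilon m^2n^2.$$

Since the energy is nondecreasing, these conclusions apply to all later iterates and to their limit points. They also apply to a global maximizer. This proves (i).

(ii) Lipschitz functions are dense in $L^1(\mu)$. So there are $\varepsilon>0$ and a 1-Lipschitz function $g$, with $|g|\le1$, whose $L^1$ distance from $\mathcal F$ exceeds $2\varepsilon$.

Let $\mathcal F_2$ be the closed span of the products $f_1(u)f_2(v)$ with $f_1,f_2\in\mathcal F$. It is a closed algebra, hence closed under absolute values. It is also invariant under $\mathcal R$, because

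$$\mathcal R(f_1\otimes f_2)=\sum_k\Psi_{\xi_k}f_1\otimes\Psi_{\xi_k}f_2,$$

with uniform convergence by Dini's theorem and Cauchy–Schwarz. Marginals of its elements lie in $\mathcal F$. By (6), therefore, every $c_t$ belongs to $\mathcal F_2$. With $p=c_t/\iint c_t$ regarded as an operator, it follows that $pg\in\mathcal F$.

Suppose $C_t$ were $\varepsilon$-accurate along a sequence of instances with $\delta\to0$. Proposition 3 would give $\iint p\operatorname{dist}\le\varepsilon$ and $\|\bar\rho-1\|_{L^1}\le\varepsilon$. Then $\|pg-g\|_{L^1}\le2\varepsilon$, a contradiction. $\square$

## 4 Other nonconvex matching methods

In this section $A$ and $B$ are the adjacency matrices of isomorphic simple graphs, again numbered so that $B=A$, and $E=0$. For a matrix $Y$ with positive entries, let $\operatorname{Sink}(Y)$ be the unique doubly stochastic matrix obtained by positive scaling of its rows and columns [17]. For symmetric $Y$, the two scalings can be taken equal. We consider three iterations, each started from $C_0=J/n$:

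- mirror ascent, in the form used for Gromov–Wasserstein matching [19]: $C_{t+1}=\operatorname{Sink}(C_t\odot\exp(\eta AC_tB))$, with $\eta>0$;
- graduated assignment [6]: $C_{t+1}=\operatorname{Sink}(\exp(\eta_tAC_tB))$, with $0<\eta_t\to\infty$;
- the replicator method [14]: $C_{t+1}=C_t\odot W(C_t)/(C_t,W(C_t))$, with $W(C)=R(C)+\frac12C$.

The exponentials are entrywise.

**Theorem 3.** *Mirror ascent and graduated assignment converge to the matrix that equals $1/|U|$ on $U\times U$, for each class $U$ of the coarsest equitable partition, and vanishes elsewhere. For mirror ascent and $0<\varepsilon\le n^{-2}$, the entries outside these blocks are at most $\varepsilon$ after $n\lceil8n\eta^{-1}\log(1/\varepsilon)\rceil$ steps. Each of the three methods converges to a positive multiple of the matrix of the isomorphism if and only if $A$ is resolvable.*

*Proof.* All iterates are positive semidefinite by Schur's theorem. As in Theorem 1(ii), they are constant on products of classes of an equitable partition; the scaling preserves this property by its uniqueness. This proves that resolvability is necessary.

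For the first two methods we use induction on the rounds of refinement, of which there are fewer than $n$. Suppose that from some step on, all entries between different classes of the current round are at most $n^{-2}$. Then each class $U$ satisfies $\|C_t\mathbf1_U-\mathbf1_U\|_{\ell^1}\le\frac12$.

Let $q,x$ have different numbers of neighbours in $U$, and let $z$ be the difference of their columns in $A$. Then $|z^TC_t\mathbf1_U|\ge\frac12$, so Cauchy–Schwarz gives $z^TC_tz\ge1/(4n)$. With $\lambda_t$ as in Proposition 2, we have $C_t(q,x)\le\lambda_t\le1$. For mirror ascent,

$$\lambda_{t+1}=\lambda_te^{-\eta z^TC_tz/2}\le\lambda_te^{-\eta/(8n)},$$

and for graduated assignment $\lambda_{t+1}\le e^{-\eta_t/(8n)}$. The entries between classes of the next round thus tend to zero. For mirror ascent they are at most $\varepsilon$ after $\lceil8n\eta^{-1}\log(1/\varepsilon)\rceil$ further steps. Double stochasticity determines the limit on the remaining blocks.

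Now consider the replicator method on a resolvable graph. Step (3) of the proof of Proposition 2 applies and gives $C_{n-1}\succ0$. Hence, for each pair $q\ne x$, we have $\lambda_t\le\lambda_{n-1}<1$ when $t\ge n-1$.

Every trajectory of the discrete replicator map with a symmetric nonnegative matrix having positive diagonal converges [10]. Call the limit $C_*$, and put $v=(C_*,W(C_*))$. Since all iterates have positive entries, $W(C_*)\le v$ entrywise, with equality on the support of $C_*$.

Suppose $C_*(q,x)>0$ for some $q\ne x$. Then both corresponding diagonal entries are positive. The quadratic form of $W(C_*)$ therefore vanishes at the difference of the $q$-th and $x$-th coordinate vectors. So does that of $C_*\preceq2W(C_*)$, which forces $\lambda(C_*)=1$, a contradiction.

Thus $C_*$ is diagonal, and $W(C_*)(q,q)=1-\frac12C_*(q,q)$. Equality on the support gives $v<1$. So no diagonal entry vanishes, and all of them are equal. $\square$

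## 5 Conclusions

For positive semidefinite edge similarities, the many local maxima found in [1] need not prevent ABSURDIST from succeeding. In the two settings studied here, suitable parameters lead to the correct translation as soon as colour refinement resolves the system. In the noisy setting, (5) and Theorem 2 show that accurate translations of nearly maximal energy attract all but an exponentially small part of the cube. For resolvable latent spaces, this proves a form of the thesis of Goldstone and Rogosky [7] that internal relations suffice for translation between systems that are not identical.

The connection between refinement and the *convex* relaxation of graph isomorphism is classical [18, 15], and a conditional gradient method for that relaxation computes the refinement [9]. Araya and Tyagi [2] observed that greedy rounding sends a positive definite matrix to the identity. They also proved recovery, after rounding, from one mirror descent step on a convex relaxation for noiseless Gaussian matrices. Their observation is the closest precedent we know for our use of positivity.

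For nonconvex objectives, Lyzinski et al. [11] showed that the global optimum is correct for suitably correlated random graphs, without a guarantee that local ascent reaches it. The guarantees of Rioux, Goldfeld and Kato [16] for entropic Gromov–Wasserstein problems are global when regularization makes the problem convex, and concern stationary points otherwise. Theorems 1–3 describe where the nonconvex iterations themselves go, with no rounding step, under a condition that is also necessary in the senses stated.

The results have several limitations. Theorem 1 gives no useful bound on the length of the schedule, and it does not decide whether a constant ratio $\chi/\beta$ would suffice. The constants in Theorem 2 depend on the latent space and on $\varepsilon$, and we have not estimated them. That theorem recovers approximate latent positions, with each concept linked to many nearby partners. It does not address exact matching of correlated Erdős–Rényi or Wigner graphs, as studied for example in [12], where the information lies in shared fluctuations of individual edges.

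It remains open whether a further change of parameters can turn the correspondence of Theorem 2 into an accurate permutation matrix. Another open question is what happens on nonresolvable spaces when the number of steps grows with $n$, so that sampling fluctuations have time to break the symmetry.
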